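# Balanced Weights Make $\ell_1$ Recovery of Random Sparse Signals Spectrum Insensitive over a Polynomial Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an $s$-sparse vector with random support and signs, observed through Gaussian measurements of its image under a dictionary $D$ with $n$ unit-norm atoms. Let $\Lambda=\|D\|^2$ and let $\mu$ be the restricted eigenvalue of $D$. The standard guarantees for $\ell_1$ minimization require a number of measurements proportional to $1/\mu$. We remove this factor when $n/s\to\infty$ and $\Lambda^3/\mu\le(n/s)^{1-\epsilon}$ for a fixed $\epsilon>0$. Weights computed from $D$ and $s$ alone then give exact recovery from $(2+o(1))s\log(n/s)+O(s\log\Lambda)$ measurements, with no incoherence assumption. We also prove a matching lower bound for every choice of weights. Hence, if in addition $\Lambda=(n/s)^{o(1)}$, every such dictionary has the same leading-order threshold as an orthonormal basis. For $s\gg\sqrt n$ the range of $\mu$ cannot be extended to $(s/n)^{1+\epsilon}$. We also show that equal weights can need polynomially more measurements.**

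## I. Introduction

In compressed sensing with a dictionary, a vector $x\in\mathbb R^n$ with $s$ nonzero entries must be found from $m$ measurements $y\approx PDx$. The columns $d_1,\dots,d_n$ of $D$ are unit-norm atoms, and $D$ may be overcomplete. Throughout this paper the acquisition matrix $P$ has independent standard normal entries. Given positive weights $b_j$ and a noise bound $\|y-PDx\|_2\le\rho$, we decode by weighted basis pursuit:

$$\hat x\in\arg\min_z\sum_j b_j|z_j|\quad\text{subject to}\quad\|y-PDz\|_2\le\rho. \tag{1}$$

The support $T$ of $x$ is a uniformly random set of size $s$, and the signs on $T$ are independent and uniform. The magnitudes are arbitrary. We denote the sign pattern by $\xi\in\{0,\pm1\}^n$ and write

$$K=n/s,\qquad p=1/K,\qquad L=\log K.$$

For an orthonormal $D$ and equal weights, exact recovery has a phase transition at $m=(2+o(1))sL$ as $K\to\infty$ [2], [3]. Learned dictionaries are usually coherent and ill-conditioned. Their spectrum can be summarized by $\Lambda=\|D\|_{2\to2}^2$ and by a restricted eigenvalue [4],

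$$\mu=\min\left\{\frac{\|Dh\|_2^2}{\|h\|_2^2}:\ h\ne0,\ \|h_{S^c}\|_1\le2\|h_S\|_1\text{ for some }|S|=s\right\}.$$

We have $\mu\le1\le\Lambda$, and $\mu$ is at least the smallest eigenvalue of $D^TD$. The standard guarantees require $m$ of order $\mu^{-1}s\log n$ [5], [6]; see also the condition number bound in [7]. For worst-case signals, reweighting or preconditioning does not in general remove the effect of ill-conditioning [8], [9].

Cleju and Ciocoiu [1] sought a recovery method that is insensitive to the spectrum. Their Iterative Affine Projection (IAP) algorithm depends on $A=PD$ only through the solution space of $y=Az$. It performs very well on ill-conditioned dictionaries with random singular vectors, and less well on a learned dictionary. Their guarantee leaves the compressed regime open. It requires each column of the right singular matrix $V^T$ of $A$ to have squared norm above $1/2$, which forces $m>n/2$. Moreover, the spectrum of $D$ can affect the solution space itself. The question behind their experiments is therefore the following: *can an ill-conditioned dictionary with arbitrary singular vectors have the same phase transition as an orthonormal basis?*

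Several partial answers are known.

- Random supports and signs are treated in [10], [11], under coherence bounds that tend to zero with $n$.
- Exact asymptotics are available for covariances with eigenvalues bounded above and below [12], and for matrices with a sufficiently flat row-space projection [13].
- Rescaling the atoms is known to help when the correlations come from a few latent variables or outlying eigenvalues [14].
- The closest work is [15], which handles arbitrary designs with random supports. It tolerates much worse conditioning than we do. It bounds the prediction error, with a sample size of order $s^4\log n$ up to other factors.

We answer the question for every dictionary satisfying

$$\Lambda^3/\mu\le K^{1-\epsilon}, \tag{6}$$

with $\epsilon>0$ fixed and $K$ large. For suitable weights, the transition is located at

$$m=2s\log(n/s)+O\big(s\log(\Lambda L)\big).$$

The restricted eigenvalue does not appear, although atoms may have correlation as high as $1-K^{-1+2\epsilon}$. Section II constructs the weights and Section III proves recovery. Section IV proves the lower bound and gives two examples that limit possible improvements.

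## II. The Weight Balancing Algorithm

Our construction starts from the optimality condition of (1). Define

$$\partial_\xi=\{c\in\mathbb R^n:\ c_j=\xi_jb_j\text{ on }T,\ |c_j|\le b_j\text{ off }T\},\qquad F_\xi=\{w:\ D^Tw\in\partial_\xi\}.$$

The number of measurements is controlled by the squared distance from a standard Gaussian vector $g$ to $F_\xi$ [3], [16]. Put $Z_k=\langle g,d_k\rangle$. For each $j\in T$, moving $g$ into $F_\xi$ involves two tasks:

(i) bringing $Z_j$ to $\xi_jb_j$, which costs about $b_j^2$, and

(ii) keeping the atoms correlated with $d_j$ within their own bounds.

With equal weights the second task can dominate, because an atom surrounded by near copies is almost never the largest among them. We lower the weights of such atoms until every atom has a fair chance of being a local maximum. Adjusting offsets to prescribe the measures of cells is a classical idea from discrete Minkowski problems [17]. Here it is applied to overlapping neighborhoods.

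In this section and in Proposition III.2 we assume

$$\nu I\preceq D^TD\preceq\Lambda I,\qquad\Lambda^3\le\nu K^{1-\epsilon},\qquad0<\epsilon<1. \tag{2}$$

The general case is reduced to (2) in Section III. Until Section IV, the letter $C$ denotes constants depending only on $\epsilon$, and $K$ is sufficiently large in terms of $\epsilon$. Note that $1/K\le\nu\le1\le\Lambda\le K$.

Let $Q$ be the standard normal tail function. Since $Q(z)e^{z^2/2}$ is decreasing,

$$Q(z)\le e^{-(z^2-t^2)/2}Q(t)\qquad(z\ge t\ge0). \tag{3}$$

Fix the parameters

$$\eta=\frac{\epsilon^2}{300},\qquad B=\frac{\Lambda}{\eta^2},\qquad\beta^2=2\log(20B),\qquad t^2=2L+2\log L+\frac{\beta^2}{\eta^2},$$

$$r=\frac{\beta^2}{2t},\qquad\lambda=\frac{Q(t)}{10B},\qquad\tau=\frac{\lambda\sqrt\nu}{B}.$$

Then $\beta\le\eta t$ and $t^2\le CL$. By (3), $Q(t+r)\le\lambda/2$.

The *neighborhood* of atom $j$ is $N(j)=\{k:|\langle d_j,d_k\rangle|\ge\eta\}$. This relation is symmetric and $j\in N(j)$. We have $|N(j)|\le B$, because $\sum_k\langle d_j,d_k\rangle^2\le\Lambda$. For a vector of thresholds $a$, define

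$$\pi_k(a)=\Pr\big(Z_k\ge a_k,\ \ Z_k-a_k\ge|Z_l|-a_l\ \text{ for all }l\in N(k)\setminus\{k\}\big),$$

$$q_k(a)=\Pr\big(|Z_l|\le a_l\ \text{ for all }l\in N(k)\ \big|\ Z_k=a_k\big).$$

**Algorithm 1** Weight Balancing

> **Input:** $D$, $s$, $\epsilon$, $\nu$, $\Lambda$ satisfying (2)
>
> $a_k\leftarrow t+r$ for all $k$
>
> **while** some $k$ has $\hat\pi_k(a)<2\lambda$, where $\hat\pi_k$ estimates $\pi_k$ to within $\lambda$, **do**
>
> $\qquad a_k\leftarrow a_k-\tau$
>
> **end while**
>
> **Output:** $b_k\leftarrow a_k+r$ for all $k$

**Lemma II.1.** *Under (2), Algorithm 1 stops after at most $nr/\tau$ steps. Its output satisfies*

$$t\le b_k\le t+2r,\qquad q_k(b)\ge\frac1{20B}\qquad\text{for every }k.$$

*Proof.* We show that $a_k\ge t$ and $\pi_k(a)\le4\lambda$ hold for all $k$ throughout the run. They hold initially, since $Q(t+r)\le\lambda/2$.

We first claim that these invariants imply $a_i>t+\tau$ for every $i$. Suppose that $a_i\le t+\tau$. Let $J$ be the set of neighbors of neighbors of $i$ that lie outside $N(i)$, so $|J|\le B^2$. For $l\in J$, both $Z_i+Z_l$ and $Z_i-Z_l$ have variance at most $8/3$. By (3),

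$$\Pr(|Z_i|\ge t,\ |Z_l|\ge t)\le4Q\big(t\sqrt{3/2}\big)\le4e^{-t^2/4}Q(t)\le\frac{Q(t)}{2B^2}.$$

Also $Q(a_i)\ge Q(t)-\tau\ge0.9\,Q(t)$. The event

$$|Z_i|\ge a_i\quad\text{and}\quad|Z_l|<t\text{ for all }l\in J$$

therefore has probability at least $1.3\,Q(t)=13B\lambda$. On this event, choose $k\in N(i)$ maximizing $|Z_k|-a_k$. The maximum is nonnegative, and $|Z_l|-a_l<0$ on $J$. So either $g$ or $-g$ belongs to the event defining $\pi_k$. The probability is thus at most $2\sum_{k\in N(i)}\pi_k\le8B\lambda$, a contradiction.

By the claim, a step keeps $a_k\ge t$. Lowering $a_k$ cannot increase $\pi_l$ for $l\ne k$. The increase of $\pi_k$ is at most the probability that one of the variables $Z_k$, $Z_k\pm Z_l$, with $l\in N(k)\setminus\{k\}$, falls in a prescribed interval of length $\tau$. These variables have variance at least $\nu$, so the increase is at most $B\tau/\sqrt\nu=\lambda$. Since $\pi_k<3\lambda$ before the step, the invariants persist. This proves the bounds on $b$ and on the number of steps.

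At termination $\pi_k(a)\ge\lambda$ for all $k$. Write $Z_l=\langle d_k,d_l\rangle Z_k+Z_l'$, with the $Z_l'$ independent of $Z_k$. Because $|\langle d_k,d_l\rangle|\le1$, the function $z\mapsto q_k(a+z\mathbf1)$ is nondecreasing. With $\varphi$ the standard normal density,

$$\lambda\le\pi_k(a)=\int_0^\infty\varphi(a_k+z)\,q_k(a+z\mathbf1)\,dz\le q_k(b)\,Q(t)+Q(t+r).$$

Hence $q_k(b)\ge\lambda/(2Q(t))=1/(20B)$. □

We have $1/\lambda,\,1/\tau\le K^C$. By Hoeffding's inequality, $C\lambda^{-2}\log n$ Gaussian samples per estimate make all estimates accurate with probability at least $1-1/n$. For fixed $\epsilon$, the algorithm thus uses polynomially many arithmetic operations. We assume below that the estimates were accurate.

The weights are computed once per dictionary. For $\rho=0$, problem (1) can then be solved by Douglas–Rachford splitting [18], which combines weighted soft thresholding with the affine projection used in IAP.

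## III. Theoretical guarantee for exact recovery

**Theorem III.1.** *Fix $0<\epsilon<1$. There are $C$ and $K_0$, depending only on $\epsilon$, such that the following holds. Let $D$ have unit-norm atoms, let $K=n/s\ge K_0$, and suppose that $\Lambda^3/\mu\le K^{1-\epsilon}$. Put*

$$m_+=2sL+Cs\log(\Lambda L).$$

*There are weights, computable in randomized polynomial time from $D$, $s$ and $\epsilon$, for which all but a fraction $C/L$ of the sign patterns $\xi$ have the following property.*

*Let $z>0$ and suppose that $\zeta=\sqrt{m-1}-\sqrt{m_+}-z>0$. With probability at least $1-e^{-z^2/2}$ over $P$, for every $x$ with sign pattern $\xi$ and every $y$ with $\|y-PDx\|_2\le\rho$, all solutions of (1) satisfy*

$$\|D(\hat x-x)\|_2\le\frac{2\rho}{\zeta},\qquad\|\hat x-x\|_2\le\frac{2\rho}{\zeta\sqrt\mu}.$$

*In particular, recovery is exact and unique when $\rho=0$.*

The proof uses four standard facts about the standard Gaussian measure $\gamma$.

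- **(G1)** If $\gamma(\mathcal K)=q>0$, then $G\sim\gamma$ and $u\sim\gamma(\cdot\mid\mathcal K)$ can be coupled so that $\mathbb E\|G-u\|_2^2\le2\log(1/q)$ [19].
- **(G2)** If $\mathcal K$ is also convex, then $\mathbb E e^{\langle z,u-\mathbb Eu\rangle}\le e^{\|z\|_2^2/2}$ for all vectors $z$. Indeed, $\log\mathbb Ee^{\langle z,u\rangle}-\|z\|_2^2/2=\log(\gamma(\mathcal K-z)/q)$ is concave [20], so it lies below its tangent at zero.
- **(G3)** For a centered Gaussian vector, $\Pr(|G_l|\le c_l\text{ for all }l)\ge\prod_l\Pr(|G_l|\le c_l)$ [21].
- **(G4)** Let $\Omega$ be a closed subset of the unit sphere and $\omega=\mathbb E\sup_{v\in\Omega}\langle g,v\rangle$. Then $\min_{v\in\Omega}\|Pv\|_2\ge\sqrt{m-1}-\omega-z$ with probability at least $1-e^{-z^2/2}$ [22], [16].

The main step is the following estimate.

**Proposition III.2.** *Assume (2), and let $b$ be the output of Algorithm 1. With probability at least $1-C/L$ over $\xi$,*

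$$\mathbb E_g\operatorname{dist}^2(g,F_\xi)\le2sL+Cs\log(\Lambda L).$$

*Proof.* We build a vector $w$ close to $g$ whose correlations with the atoms violate the constraints of $\partial_\xi$ by a polynomially small amount. Only this small remainder is corrected at the price $1/\nu$. We repeatedly use $\Pr(J\subseteq T)\le p^{|J|}$, and the following consequence of (2):

$$pB^2\Lambda/\nu\le CK^{-\epsilon}. \tag{4}$$

*1) A local certificate for each atom.* Let $U_j=\operatorname{span}\{d_k:k\in N(j)\}$, with orthogonal projector $\Pi_j$. Inside $U_j\cap d_j^\perp$ consider the convex set

$$\mathcal K_j=\{u:\ |\langle b_jd_j+u,d_k\rangle|\le b_k\text{ for all }k\in N(j)\}.$$

Its Gaussian measure in that space is $q_j(b)\ge e^{-\beta^2/2}$. Let $u_j$ be Gaussian conditioned on $\mathcal K_j$, and put

$$\bar u_j=\mathbb Eu_j,\qquad v_j=b_jd_j+\bar u_j\in U_j.$$

By (G1) and Jensen's inequality, $\|\bar u_j\|_2\le\beta$. Lemma II.1 then gives

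$$\|v_j\|_2^2\le t^2+4\beta^2\le2t^2,\qquad|\langle v_j,d_l\rangle|\le3\eta t\quad\text{for }l\notin N(j).$$

For a unit vector $v$, assumption (2) gives $\|\Pi_jv\|_2^2\le\nu^{-1}\sum_{k\in N(j)}\langle d_k,v\rangle^2$. Each $k$ belongs to at most $B$ neighborhoods, so

$$\sum_j\langle v_j,v\rangle^2\le2t^2\sum_j\|\Pi_jv\|_2^2\le2t^2B\Lambda/\nu. \tag{5}$$

*2) The effect on distant atoms.* For each $l$ define

$$M_l=\sum_{j\in T:\ l\notin N(j)}\xi_j\langle v_j,d_l\rangle,\qquad\theta_0=\frac{25L}{\epsilon t}.$$

If $|\theta|\le\theta_0$, every term of $\theta M_l$ has modulus at most $3\eta t\theta_0=\epsilon L/4$. Average over the signs, expand the resulting product of hyperbolic cosines, and use $\cosh z-1\le z^2e^{|z|}/2$. Together with (4) and (5), this gives

$$\mathbb Ee^{\theta M_l}\le\prod_{j:\ l\notin N(j)}\Big(1+p\big(\cosh(\theta\langle v_j,d_l\rangle)-1\big)\Big)\le\exp\!\big(\theta^2t^2K^{\epsilon/4}pB\Lambda/\nu\big)\le2. \tag{7}$$

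*3) Combining the local certificates.* Fix $\xi$. The spaces $U_j$, $j\in T$, need not be orthogonal, so we use symmetric orthogonalization [23]. We may append zero rows to $D$, which does not change the distance to be estimated.

Let $\mathcal U=\bigoplus_{j\in T}U_j$ be the external orthogonal sum, with inclusions $\iota_j$. Let $S$ map an element of $\mathcal U$ to the sum of its components. With enough appended rows, there is a polar decomposition

$$S=\Psi(S^TS)^{1/2}$$

in which $\Psi$ is an isometry on all of $\mathcal U$. Its range contains every $U_j$ with $j\in T$.

For $j\in T$ and $k\in N(j)$ we have $\Psi^Td_k=(S^TS)^{1/2}\iota_jd_k$. Since $|\sqrt z-1|\le|z-1|$ for $z\ge0$,

$$\|\Psi^Td_k-\iota_jd_k\|_2^2\le\|(S^TS-I)\iota_jd_k\|_2^2=\sum_{i\in T\setminus\{j\}}\|\Pi_id_k\|_2^2. \tag{8}$$

The vectors $G=\Psi^Tg$ and $g'=(I-\Psi\Psi^T)g$ are independent, and the blocks $G_j$ of $G$ are independent standard Gaussians. Use (G1) to couple $u_j$ with the component of $\xi_jG_j$ orthogonal to $d_j$, independently for each $j\in T$. Define

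$$\tilde u=\big(\xi_j(u_j-\bar u_j)\big)_{j\in T}\in\mathcal U,\qquad w_1=\sum_{j\in T}\xi_jv_j+\Psi\tilde u.$$

Conditionally on $\xi$, the vector $\tilde u$ is centered, independent of $g'$, and satisfies the moment bound in (G2). Centering can only decrease a second moment, so

$$\mathbb E\big[\|G-\tilde u\|_2^2\mid\xi\big]\le s(1+\beta^2). \tag{9}$$

Put $X_l=\langle\tilde u,\Psi^Td_l\rangle$ and $\omega_l=\|\Psi^Td_l\|_2^2\le1$. Then

$$\mathbb E[e^{\theta X_l}\mid\xi]\le e^{\theta^2\omega_l/2},\qquad\sum_l\omega_l\le\Lambda\dim\mathcal U\le\Lambda Bs. \tag{10}$$

Call $l$ *distant* if it belongs to no $N(j)$ with $j\in T$. For such $l$ we have $\langle w_1,d_l\rangle=Y_l$, where $Y_l=M_l+X_l$.

*4) The orthogonal complement.* Let $c_l=\max(b_l-|Y_l|,1)$. Let $w_2$ be the point nearest to $g'$ in

$$\{v\in\operatorname{range}(\Psi)^\perp:\ |\langle v,d_l\rangle|\le c_l\text{ for all distant }l\},$$

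and set $w=w_1+w_2$.

Condition on $\xi$ and $\tilde u$, and put $G_l'=\langle g',d_l\rangle$. Since $c_l\ge1$, we have $\Pr(|G_l'|>c_l)\le1/2$. By symmetry, this probability is also at most $2\Pr(|Y_l+G'_l|>t)$. Apply (G1), (G3) and the inequality $-\log(1-z)\le2z$ on $[0,1/2]$, then remove the conditioning:

$$\mathbb E\|g'-w_2\|_2^2\le8\sum_l\Pr\big(|M_l+X_l+G_l'|>t\big).$$

Given $\xi$, the variable $G_l'$ has variance $1-\omega_l$ and is independent of $X_l$. By (7) and (10), the sum $M_l+X_l+G_l'$ has moment generating function at most $2e^{\theta^2/2}$ for $|\theta|\le\theta_0$. Chernoff's bound with $\theta=\min(t,\theta_0)$ bounds each probability by $4e^{-\theta t/2}\le4p/L$. Therefore

$$\mathbb E\|g'-w_2\|_2^2\le32s/L. \tag{11}$$

*5) Violations near the support.* For $j\in T$ and $k\in N(j)$, the vector $w_2$ is orthogonal to $d_k$. Hence

$$\langle w,d_k\rangle=\xi_j\langle b_jd_j+u_j,d_k\rangle+E_{jk},$$

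$$E_{jk}=\sum_{i\in T\setminus\{j\}}\xi_i\langle v_i,d_k\rangle+\langle\tilde u,\Psi^Td_k-\iota_jd_k\rangle.$$

The first term of $\langle w,d_k\rangle$ has modulus at most $b_k$, and equals $\xi_jb_j$ when $k=j$. So the constraint of $\partial_\xi$ at $k$ is violated by at most $|E_{jk}|$, where we take $j=k$ if $k\in T$. By the independence of the signs, (G2) and (8),

$$\mathbb E[E_{jk}^2\mid T]\le(2t^2+1)\sum_{i\in T\setminus\{j\}}\|\Pi_id_k\|_2^2.$$

Now $\sum_k\|\Pi_id_k\|_2^2\le\Lambda B$, and each $k$ lies in at most $B$ neighborhoods. It follows that

$$\mathbb E\sum_{j\in T}\sum_{k\in N(j)}E_{jk}^2\le(2t^2+1)\,p^2nB^2\Lambda. \tag{12}$$

*6) Violations at distant atoms.* For distant $l$, the definition of $c_l$ gives

$$(|\langle w,d_l\rangle|-b_l)_+\le(|Y_l|+1-t)_+\le(|M_l|-\epsilon t/8)_++(|X_l|-t')_+,$$

where $t'=(1-\epsilon/8)t-1$. For large $K$ we have $t'\ge1$, $\theta_0\ge1$ and $t'^2/2\ge(1-3\epsilon/8)L$.

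We use the inequality $z_+^2\le2\theta^{-2}e^{\theta z}$. Taking $\theta=\theta_0$ in (7) gives

$$\mathbb E(|M_l|-\epsilon t/8)_+^2\le8K^{-3}.$$

Taking $\theta=t'/\omega_l$ in (10), when $\omega_l>0$, gives

$$\mathbb E\big[(|X_l|-t')_+^2\mid\xi\big]\le4\omega_le^{-t'^2/2}\le4\omega_l\,pK^{3\epsilon/8}.$$

Sum these bounds over $l$ and add (12). By (4), (10) and $\nu\ge1/K$,

$$\nu^{-1}\,\mathbb E\operatorname{dist}^2(D^Tw,\partial_\xi)\le CsK^{-\epsilon/2}. \tag{13}$$

*7) The total cost.* Orthogonality, the centering of $G-\tilde u$, and (9) yield

$$\mathbb E\big[\|g-w\|_2^2\mid\xi\big]\le s(t^2+5\beta^2+1)+\sum_{i\ne j}\xi_i\xi_j\langle v_i,v_j\rangle+\mathbb E\big[\|g'-w_2\|_2^2\mid\xi\big].$$

By (4) and (5), the middle term has second moment at most

$$2p^2\sum_{i,j}\langle v_i,v_j\rangle^2\le8t^4p^2nB\Lambda/\nu\le CsL^2K^{-\epsilon}.$$

Apply Markov's inequality to this bound, to (11) and to (13). With probability at least $1-C/L$ over $\xi$, both

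$$\mathbb E\big[\|g-w\|_2^2\mid\xi\big]\le s(t^2+5\beta^2+3)$$

and

$$\nu^{-1}\,\mathbb E\big[\operatorname{dist}^2(D^Tw,\partial_\xi)\mid\xi\big]\le s/L$$

hold. By (2), $D^T$ has a right inverse of norm at most $\nu^{-1/2}$, so

$$\operatorname{dist}(g,F_\xi)\le\|g-w\|_2+\nu^{-1/2}\operatorname{dist}(D^Tw,\partial_\xi).$$

Minkowski's inequality and $t^2\le CL$ now bound $\mathbb E_g\operatorname{dist}^2(g,F_\xi)$ by $s(t^2+5\beta^2+C)$. Substituting the values of $t$ and $\beta$ completes the proof. □

*Proof of Theorem III.1.* Put $\nu=\Lambda^3K^{-1+\epsilon/2}\le\mu K^{-\epsilon/2}$ and

$$\tilde D=\begin{pmatrix}\sqrt{1-\nu}\,D\\ \sqrt\nu\,I\end{pmatrix}.$$

This dictionary has unit-norm atoms and satisfies (2) with $\epsilon/2$ in place of $\epsilon$. Compute $b$ by applying Algorithm 1 to $\tilde D$. Let $\xi$ satisfy the conclusion of Proposition III.2, with $\tilde F_\xi$ the corresponding set for $\tilde D$.

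The error $\hat x-x$ belongs to the descent cone

$$\mathcal C_\xi=\Big\{h:\ \sum_{j\in T}b_j\xi_jh_j+\sum_{j\notin T}b_j|h_j|\le0\Big\}. \tag{14}$$

The weights are within a factor two of one another. Thus every $h\in\mathcal C_\xi$ has $\|h_{T^c}\|_1\le2\|h_T\|_1$, and so $\|Dh\|_2^2\ge\mu\|h\|_2^2$.

Let $H=\{h\in\mathcal C_\xi:\|Dh\|_2=1\}$. For $h\in H$ and $w\in\tilde F_\xi$ we have $\|\tilde Dh\|_2^2\le1+\nu/\mu$ and $\langle w,\tilde Dh\rangle\le0$. Let $\tilde g$ be standard Gaussian. Jensen's inequality, applied to its last $n$ coordinates, gives

$$\sqrt{1-\nu}\ \mathbb E\sup_{h\in H}\langle g,Dh\rangle\le\mathbb E\sup_{h\in H}\langle\tilde g,\tilde Dh\rangle\le\sqrt{1+\nu/\mu}\ \mathbb E\operatorname{dist}(\tilde g,\tilde F_\xi).$$

Since $\nu\le\nu/\mu\le K^{-\epsilon/2}$, the Gaussian width of $DH$ is at most $\sqrt{m_+}$, after enlarging $C$.

By (G4), with the stated probability, $\|PDh\|_2\ge\zeta\|Dh\|_2$ on all of $\mathcal C_\xi$. Finally $\|PD(\hat x-x)\|_2\le2\rho$, and both error bounds follow. □

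Consider a square dictionary with condition number $\kappa$. Then $\Lambda^3/\mu\le\Lambda^2\kappa^2\le\kappa^6$. So $O(s\log(n/s))$ measurements suffice whenever $\kappa\le K^{1/6-\epsilon}$.

If the singular values decay geometrically, as in the second experiment of [1], their squares sum to $n$ and therefore $\Lambda=O(\log2\kappa)$. In that case $(2+o(1))s\log(n/s)$ measurements suffice for all $\kappa\le K^{1/2-\epsilon}$, whatever the singular vectors are.

The same weights give a denoising bound with the same leading constant.

**Corollary III.3.** *Assume (2) and observe $y=Dx+\sigma g$. Let $\hat x$ minimize $\frac12\|y-Dz\|_2^2+\sigma\sum_jb_j|z_j|$, with $b$ from Algorithm 1. For all but a fraction $C/L$ of the sign patterns, and for all magnitudes,*

$$\mathbb E_g\|D(\hat x-x)\|_2^2\le\sigma^2\big(2sL+Cs\log(\Lambda L)\big).$$

*Proof.* Put $h=\hat x-x$ and take $w\in F_\xi$. The vectors $D^T(g-Dh/\sigma)$ and $D^Tw$ are subgradients of the weighted norm at $\hat x$ and at $x$, respectively. Monotonicity gives $\langle g-Dh/\sigma-w,Dh\rangle\ge0$. Thus $\|Dh\|_2\le\sigma\operatorname{dist}(g,F_\xi)$, and Proposition III.2 applies. □

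## IV. Converse results

In this section the constants are absolute and $\rho=0$. Let $\delta(\xi)$ be the statistical dimension of the cone $D\mathcal C_\xi$, that is, the mean squared norm of the projection of $g$ onto it. By [3, Thm. 7.1], if

$$\sqrt m\le\sqrt{\delta(\xi)}-z,\qquad z>0,$$

then $\ker P$ meets this cone nontrivially with probability at least $1-Ce^{-cz^2}$. In that event $x$ is not the unique solution of (1).

We bound $\delta(\xi)$ by exhibiting descent directions. If $h(g)\in\mathcal C_\xi$ and $\|Dh(g)\|_2\le R$ for all $g$, then

$$\sqrt{\delta(\xi)}\ge\mathbb E\langle g,Dh(g)\rangle/R. \tag{15}$$

The first result shows that Theorem III.1 is sharp for every dictionary that it covers, up to the second-order term.

**Theorem IV.1.** *Let $D$ have unit-norm atoms and let $K$ be sufficiently large. For any positive weights chosen independently of the signal, with probability at least $1-C/L$ over $\xi$,*

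$$\delta(\xi)\ge2sL-Cs\log(\Lambda L).$$

*Proof.* We may assume $\Lambda L^5\le K$, since otherwise the bound is negative for $C\ge10$. Let $J$ index the $\lceil n/L^2\rceil$ smallest weights. Put $T'=T\setminus J$ and $J'=J\setminus T$, so that $|J'|\ge n/(2L^2)$.

The mean of $|T\cap J|$ is at most $2s/L^2$. The second moment of $\|D\xi_{T'}\|_2^2-|T'|$ is at most $2p^2n\Lambda$. Hence, with probability at least $1-C/L$,

$$|T'|\ge s(1-1/L),\qquad\|D\xi_{T'}\|_2^2\le s(1+1/L).$$

Fix such a $\xi$, and define $t_*$ by $Q(t_*)=2\Lambda L^4/K$. The standard bounds on the normal tail give

$$2L-C\log(\Lambda L)\le t_*^2\le2L.$$

Let $J_*=\{j\in J':|Z_j|>t_*\}$, so that $\mathbb E|J_*|\ge2s\Lambda L^2$. For an even function $f$, the Hermite expansion gives

$$\operatorname{Cov}(f(Z_i),f(Z_j))\le\langle d_i,d_j\rangle^2\operatorname{Var}f(Z_i).$$

Thus $\operatorname{Var}|J_*|\le\Lambda\,\mathbb E|J_*|$. The event $|J_*|\ge s\Lambda L^2$ therefore has probability at least $1-2/L^2$. On this event set

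$$h=-\xi_{T'}+\frac{|T'|}{|J_*|}\sum_{j\in J_*}\operatorname{sign}(Z_j)\,e_j,$$

where $e_j$ is a coordinate vector. Otherwise set $h=0$.

By the choice of $J$, we have $h\in\mathcal C_\xi$. Also $\|Dh\|_2\le\sqrt s\,(1+2/L)$. The event is invariant under $g\mapsto-g$, so the first term of $h$ contributes zero to $\mathbb E\langle g,Dh\rangle$. Consequently

$$\mathbb E\langle g,Dh\rangle\ge st_*(1-1/L)(1-2/L^2).$$

Now (15) gives $\delta(\xi)\ge s(t_*^2-C)$. □

The second result locates the point at which the restricted eigenvalue begins to matter. It uses nearly parallel pairs, a construction of the type used in [8].

**Proposition IV.2.** *Let $4\mid n$, $2\le s\le n/8$ and $0<\mu\le1$. There is a square dictionary with $\Lambda\le2$ and restricted eigenvalue $\mu$ such that, for any positive weights chosen independently of the signal,*

$$\delta(\xi)\ge c\min\Big(n,\frac{s^2}{n\mu}\Big)$$

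*with probability at least $1-64n/s^2$.*

*Proof.* Take an orthonormal basis $\{\phi_i,\phi_i'\}_{i\le n/2}$ and the atoms

$$\sqrt{1-\mu/2}\,\phi_i\pm\sqrt{\mu/2}\,\phi_i'.$$

The Gram matrix has eigenvalues $2-\mu$ and $\mu$. The smaller one is attained by the difference of a pair, so it equals the restricted eigenvalue.

Let $J$ index the $n/4$ smallest weights, and fix $n/4$ pairs disjoint from $J$. Let $k$ count those pairs in which both atoms belong to $T$ and have opposite signs. Denote their union by $T'$. The indicators of these events are negatively correlated and $\mathbb Ek\ge s^2/(16n)$. By Chebyshev's inequality, $k\ge s^2/(32n)$ with the stated probability.

Put $J'=J\setminus T$, so that $|J'|\ge n/8$, and let

$$h=-\xi_{T'}+\frac{2k}{|J'|}\sum_{j\in J'}\operatorname{sign}(Z_j)\,e_j\in\mathcal C_\xi.$$

Then $\|Dh\|_2\le\sqrt{2\mu k}+8k/\sqrt n$ and $\mathbb E\langle g,Dh\rangle=2k\sqrt{2/\pi}$. Apply (15). □

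Suppose that $s\gg\sqrt n$ and $\Lambda\le2$. When $\mu\ge K^{-1+\epsilon}$, every dictionary has threshold $(2+o(1))sL$ with balanced weights. When $\mu=K^{-1-\epsilon}$ and $\epsilon<1$, some dictionary needs at least $csK^\epsilon$ measurements for every choice of weights.

The third result shows that normalizing the atoms is not enough.

**Proposition IV.3.** *Let $\ell$ be even and $2\ell\mid n$. There is a dictionary with unit-norm atoms, $\Lambda\le2\ell$ and $\mu\ge\ell^{-2}$ for which equal weights give $\delta(\xi)\ge s\ell/(16\pi)$, with probability tending to one as $s\to\infty$ and $\ell/K\to0$.*

*Proof.* Divide the atoms into clusters of size $2\ell$. Take orthonormal vectors $\phi_i$, one for each cluster, and $\phi_j'$, one for each atom. Cluster $i$ contains $\ell$ *inner* and $\ell$ *outer* atoms, respectively of the form

$$\sqrt{1-\ell^{-2}}\,\phi_i+\ell^{-1}\phi_j',\qquad\sqrt{1-\ell^{-1}}\,\phi_i+\ell^{-1/2}\phi_j'.$$

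Different clusters are orthogonal, and each atom has a private component of norm at least $1/\ell$. This gives the bounds on $\Lambda$ and $\mu$.

With probability tending to one, $T$ contains at least $s/3$ inner atoms. The expected number of pairs of them sharing a cluster is at most $s\ell/(4K)$. So with probability tending to one, $k\ge s/4$ clusters contain an inner atom of $T$.

In each such cluster choose one such atom $j$. Arrange the outer atoms in fixed pairs, and from each pair select the atom $l$ with the larger value of $\xi_j\langle g,\phi_l'\rangle$. Set

$$h^{(j)}=\xi_j\Big(-e_j+\frac2\ell\sum_{l\text{ selected}}e_l\Big)\in\mathcal C_\xi.$$

Direct computation gives $\|Dh^{(j)}\|_2^2\le4/\ell^2$ and $\mathbb E\langle g,Dh^{(j)}\rangle=1/\sqrt{\pi\ell}$. The vectors $Dh^{(j)}$ are orthogonal. Applying (15) to the sum of the $h^{(j)}$ gives $\delta(\xi)\ge k\ell/(4\pi)$. □

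For $\ell$ of order $K^{1/6}$, this dictionary satisfies the hypothesis of Theorem III.1. Equal weights then need at least $cs(n/s)^{1/6}$ measurements, while balanced weights need $O(s\log(n/s))$.

## V. Conclusions

For random supports and signs and Gaussian acquisition, one signal-independent reweighting of the atoms removes the restricted eigenvalue from the measurement requirement of $\ell_1$ recovery, provided that $\Lambda^3/\mu\le(n/s)^{1-\epsilon}$ and $n/s$ is large. If also $\Lambda=(n/s)^{o(1)}$, the best threshold over all weights is $(2+o(1))s\log(n/s)$ for every such dictionary. This establishes a form of the spectrum insensitivity sought in [1] for arbitrary singular vectors.

The guarantee concerns weighted $\ell_1$ minimization and does not cover the hard-thresholding iteration of [1]. It is asymptotic in $n/s$, its constants have not been optimized, and we report no numerical experiments. The exponent of $\mu$ in the hypothesis is optimal for $s\gg\sqrt n$. Whether $\Lambda^3$ can be replaced by $\Lambda$ remains open.
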